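\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\pred}{Pred}
\newcommand{\dec}{\mathsf{Dec}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{On Noise in the Reduction from Low-Rank Recovery\\ to Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

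\begin{document}
\maketitle

\begin{abstract}
Forbes and Shpilka showed that an $n\times n$ matrix of rank $\le r$ can be recovered exactly by
applying any $2r$-sparse-recovery scheme to each of its anti-diagonals. Their main open question was
whether this reduction tolerates noise. We show, over the reals, that it does not. If the same
matrix with $m$ rows is applied to each anti-diagonal, where $r\le m\le n/C$ and $C$ is an absolute
constant, then \emph{whatever that matrix is}, every decoder amplifies errors by
$\exp(\Omega(nr/m))$. In this range their explicit measurements, both the sparse and the rank-1
ones, amplify errors by $\exp(\Omega(n))$.

We then repair the reduction by indexing rows and columns by the lattice points of a
$d$-dimensional ball, which gives $2^{\Theta(d)}n$ diagonals; the original reduction is the case
$d=1$. For oracles with an $\ell_2/\ell_1$ guarantee of order $s$, possibly different on different
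diagonals, we determine the worst-case amplification: for $C^dr\le s\le n/C^d$ it is
\[\exp\bigl(\Theta\bigl(d\,(nr/s)^{2/d}\bigr)\bigr).\]
The upper bound comes from a deterministic black-box algorithm. In particular, $n^{1+\epsilon}$
diagonals and oracles of order $rn^\epsilon$ give polynomial amplification
$n^{2^{O(1/\epsilon)}}$, and for these reductions the exponential dependence on $1/\epsilon$ is
necessary. A variant of the algorithm accepts any noisy $3r$-sparse-recovery oracle: if the oracle
amplifies errors by $K$, then $n^{1+o(1)}$ diagonals give amplification $(Kn)^{\polylog n}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider the following example. Let $u,v\in\R^n$ be the coefficient vectors of two polynomials. The
sums of the matrix $uv^\dagger$ along its anti-diagonals are the coefficients of the product of the
polynomials. So these $2n-1$ sums detect every rank-1 matrix. Now take the polynomials
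$(1+x)^{n-1}$ and $(1-x)^{n-1}$. Their coefficient vectors both have norm
$b=\binom{2n-2}{n-1}^{1/2}$, and so does that of their product $(1-x^2)^{n-1}$. The matrix
$uv^\dagger/b^2$ has Frobenius norm 1, while its measurements have norm $1/b=2^{-n+o(n)}$. An
exponentially small error makes it look like the zero matrix.

One might blame this on taking a single sum along each anti-diagonal. Suppose we take $\sqrt n$
weighted sums instead, with the weights given by the best compressed sensing matrix available. Is
the matrix now visible? We show that for every choice of weights some rank-1 matrix remains almost
invisible. The fault is in the one-dimensional arrangement of the diagonals. Arranging them in
higher dimension helps, and we determine by how much.

We first give some background on recovery from diagonals and on noise.

\subsection{Low-Rank Recovery from Diagonals}

In \emph{low-rank recovery} one reconstructs a matrix of rank $\le r$ from few linear measurements.
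In \emph{sparse recovery} one does the same for a vector with few non-zero entries.
Roth~\cite{Roth91} related the two in the language of codes: placing a Hamming-metric code on each
anti-diagonal gives a rank-metric code. The same construction was later used to build entangled
subspaces~\cite{CMW08}.

Forbes and Shpilka~\cite[Section 7]{FS12} made this connection algorithmic. Given an $m\times n$
matrix $V$ from which $2r$-sparse vectors can be recovered, they apply $V$ to each anti-diagonal and
recover a rank $\le r$ matrix from the fewer than $2nm$ results. Their decoder uses row reduction
and treats the sparse-recovery algorithm as an oracle. The general form of their theorem allows a
different matrix on each anti-diagonal. When $V$ is a Vandermonde matrix they obtain at most $4nr$
explicit measurements, which can be taken all sparse or all of rank 1. These results assume exact
measurements of an exactly low-rank matrix. Whether the reduction extends to the noisy case is what
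they single out as their main open question~\cite[Section 9]{FS12}.

\subsection{Noise in Compressed Sensing}

Each of the two problems is well understood with noise when the measurements are random;
see~\cite{CRT06,FR13} for vectors and~\cite{RFP10,CP11,KKRT16} for matrices. Oymak, Mohan, Fazel and
Hassibi~\cite{OMFH11} transfer sufficient \emph{conditions} for recovery from vectors to matrices,
but they do not turn a scheme for vectors into a scheme for matrices. Breiding and
Vannieuwenhoven~\cite{BV21} study the local condition number of low-rank recovery. Apers, Edenhofer,
Mathieu-Bloise and Mukhopadhyay~\cite{AEMM26} study robust subspace designs, which are relatives of
the rank-preserving matrices in~\cite{FS12}.

Several algebraic recovery methods are known to be unstable. The example above belongs to the
classical study of norms of products of polynomials~\cite{Mahler60}. Vandermonde systems with
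clustered nodes are badly conditioned~\cite{Moitra15}, and phase retrieval can be exponentially
unstable~\cite{CCD16}. These results concern particular measurements. They leave open whether the
reduction is stable when it is given a good sparse-recovery matrix, and we know of no earlier
quantitative answer to that question.

\subsection{Our Results}

We work over $\R$. A decoder has \emph{amplification} $\kappa$ at rank $r$ if its error is always at
most $\kappa$ times the sum of the measurement noise and the distance of the matrix from rank $\le
r$, all in Euclidean norm. The other usual choices of norms change $\kappa$ by polynomial factors.
Throughout, $C=10^5$. We have not tried to optimize constants.

\paragraph{The Reduction Is Unstable for Every Oracle}
Our first result answers the question of Forbes and Shpilka negatively for their reduction as it
stands. It assumes nothing about the sparse-recovery matrix except its size.

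\begin{theorem*}[Theorem~\ref{thm:uniform}, with $d=1$]
Let $1\le r\le m\le n/C$ and let $V$ be any $m\times n$ matrix. Then there is an $n\times n$ matrix
of norm 1, within distance $\exp(-\Omega(nr/m))$ of rank $\le r$, all of whose anti-diagonals lie in
the kernel of $V$. Hence every decoder has amplification $\exp(\Omega(nr/m))$.
\end{theorem*}

This is a statement about the kernel, so a change of basis of the measurements does not affect it.
It therefore covers the rank-1 measurements of~\cite{FS12} too (Corollary~\ref{cor:fs}).

\paragraph{A Reduction That Tolerates Noise}
For $n\ge64^d$, label the rows and the columns by the $n$ points of $\Z^d$ nearest the origin. A
\emph{$d$-dimensional diagonal} is a set of entries $(i,j)$ with a given value of $i+j$. There are
$2^{\Theta(d)}n$ of these, and we apply a sparse-recovery matrix to each. For $d=1$ they are the
anti-diagonals.

\begin{theorem*}[Theorem~\ref{thm:robust}]
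Let $n\ge 64^d$. Given oracles for noisy $3r$-sparse recovery with amplification $K$, a
deterministic iterative algorithm recovers matrices from their $d$-dimensional diagonal measurements
with amplification $(Kn)^{O(dn^{2/d})}$ at rank $r$.
\end{theorem*}

Taking $d=\lfloor\log n/\log\log n\rfloor$ gives $n^{1+o(1)}$ diagonals and amplification
$(Kn)^{\polylog n}$.

\paragraph{The Exact Trade-off}
For the usual oracles of compressed sensing we have matching bounds. Call an oracle
\emph{$s$-stable} if it recovers each vector $x$, under noise $e$, with error at most
$\|x\|_1/\sqrt s+\|e\|_2$. Such oracles exist with $O(s\log(2n/s))$ measurements.

\begin{theorem*}[Theorems~\ref{thm:stable} and~\ref{thm:tight}]
Let $C^dr\le s\le n/C^d$. For every choice of an $s$-stable oracle on each $d$-dimensional diagonal,
a deterministic iterative algorithm attains amplification $\exp(O(d(nr/s)^{2/d}))$ at rank $r$. For
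some such choice, every decoder has amplification $\exp(\Omega(d(nr/s)^{2/d}))$.
\end{theorem*}

This lower bound uses different oracles on different diagonals. When one matrix with $r\le m\le
n/C^d$ rows is used on all of them, Theorem~\ref{thm:uniform} gives the bound
$\exp(\Omega(d(nr/m)^{1/d}))$, for every such matrix. This is enough to locate the point where the
amplification becomes polynomial.

\begin{theorem*}[Corollary~\ref{cor:poly}]
Let $\epsilon>0$ be small, $n$ large, and $r\le n^{1-\epsilon}$. There is a dimension with at most
$n^{1+\epsilon}$ diagonals in which $rn^\epsilon$-stable oracles give amplification
$n^{2^{O(1/\epsilon)}}$. In every dimension $d\le\log_{64}n$ with at most $n^{1+\epsilon}$
diagonals, applying one matrix with at most $\sqrt n$ rows to all diagonals forces amplification
$n^{2^{\Omega(1/\epsilon)}}$.
\end{theorem*}

The amplification we achieve is polynomial and not constant. Our lower bounds are for the diagonal
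reductions just described, and not for arbitrary reductions.

\subsection{Proof Overview}

\paragraph{The Lower Bound for Every Oracle}
Suppose that each column of a matrix is a low-degree polynomial in the row index. If the same $V$ is
applied to every diagonal, then each measurement is a low-degree polynomial in the index of the
diagonal. So a few linear conditions make all measurements vanish at once. The obstacle is the
boundary of the matrix, where diagonals are cut short. We deal with it by multiplying every column
by a Chebyshev polynomial that is exponentially larger at the center than near the boundary.

\paragraph{The Reduction}
Multiplying entry $(i,j)$ by the exponential of an affine function of $i+j$ only rescales rows and
columns, so it preserves rank. We measure errors with the weight $\exp(\lambda|i+j|^2)$. To improve
our estimate of the diagonal $i+j=\gamma$, we replace this weight by the exponential of the tangent
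plane to $\lambda|\cdot|^2$ at $\gamma$. This keeps the weight of that diagonal and damps the errors
on the others by a Gaussian factor. In the rescaled matrix, low rank lets us predict the diagonal
well enough for the oracle to correct the prediction. Doing this for all diagonals in parallel
halves the error, down to the noise level. The amplification is essentially the ratio of the largest
weight to the smallest, which is governed by the squared radius $dn^{2/d}$ of the set of labels.

Using strict convexity in $\Z^d$ at the price of a factor $2^{O(d)}$ goes back to
Behrend~\cite{Behrend46}. Our use of it is closest to that of Alon, Moitra and Sudakov~\cite{AMS13},
who group pairs of lattice points by their midpoints to obtain induced matchings. One of our two
predictors truncates a singular value decomposition, as in~\cite{JMD10}. The other adapts the
maximal-volume principle of Goreinov and Tyrtyshnikov~\cite{GT01}.

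\paragraph{The Matching Lower Bound}
By the parallelogram law, a Gaussian in $i+j$ times a Gaussian of the same width in $j-i$ is a
rank-1 matrix. Adding $r$ translates gives a matrix of rank $\le r$ whose central diagonals are
spread over $s$ entries and whose other diagonals are tiny. An $s$-stable oracle is allowed to
ignore a vector that is spread this widely.

\section{Notation}

We write $\llb k\rrb=\{0,\ldots,k-1\}$. For $a\in\R^d$, $|a|$ is the Euclidean norm, and
$B(\rho)=\{a\in\Z^d:|a|\le\rho\}$. For a matrix $M$, we write $M^\dagger$ for the transpose, $\|M\|$
for the operator norm, $\|M\|_F$ for the Frobenius norm, and $M_{I,J}$ for the submatrix with rows
$I$ and columns $J$. We write $[M]_r$ for a best approximation of rank $\le r$ in Frobenius norm,
and $\tau_r(M)=\|M-[M]_r\|_F$. For a vector $x$, $\tau_k(x)$ is the $\ell_2$-distance from $x$ to
the $k$-sparse vectors. By the Eckart--Young theorem, $\tau_r(\diag(x))=\tau_r(x)$. Constants hidden
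in asymptotic notation are absolute, and in particular do not depend on $d$.

\section{Preliminaries}

In this section we define noisy recovery and the measurements that we study.

\begin{definition}
An \textbf{oracle} is a matrix $V$ with $n$ columns together with a map $\Delta$ from measurements
to $\R^n$. It is \textbf{$s$-stable} if for all $x$ and $e$,
\[\|\Delta(Vx+e)-x\|_2\le\|x\|_1/\sqrt s+\|e\|_2.\]
For $K\ge1$, it is \textbf{$(k,K)$-robust} if for all $x$ and $e$,
\[\|\Delta(Vx+e)-x\|_2\le K(\tau_k(x)+\|e\|_2).\]
\end{definition}

Stability is a weak form of the usual $\ell_2/\ell_1$ guarantee. Restricted isometry matrices of
order $O(s)$ exist with $O(s\log(2n/s))$ rows, and after scaling by a constant they satisfy
$2\|v\|_2\le\|v\|_1/\sqrt s+\|Vv\|_2$ for all $v$ (see~\cite[Chapters 6 and 9]{FR13}). For such a
$V$, let $\Delta(y)$ minimize $\|z\|_1/\sqrt s+\|Vz-y\|_2$ over $z$. The triangle inequality shows
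that this oracle is $s$-stable.

\begin{definition}
Let $\Phi$ be a linear map from matrices to vectors. A map $\dec$ has \textbf{amplification $\kappa$
at rank $r$} for $\Phi$ if for all $M$ and $e$,
\[\|\dec(\Phi(M)+e)-M\|_F\le\kappa(\tau_r(M)+\|e\|_2).\]
An iterative algorithm \textbf{attains} amplification $\kappa$ at rank $r$ if its iterates $X_t$ on
input $\Phi(M)+e$ always satisfy
\[\|X_t-M\|_F\le\kappa(\tau_r(M)+\|e\|_2+2^{-t}\|M\|_F).\]
\end{definition}

In the second case, choosing a limit point of the iterates defines a decoder with amplification
$\kappa$. Our lower bounds use the following standard observation, which shows that either kind of
noise alone is enough to cause trouble.

\begin{lemma}\label{lem:kernel}
Let $\Phi(N)=0$, where $N\ne0$ and $\tau_r(N)\le\nu\|N\|_F$. Then any decoder with amplification
$\kappa$ at rank $r$ has $\kappa\nu\ge1$, even if its guarantee is required only for $e=0$. If the
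guarantee is instead required only for matrices of rank $\le r$, then $\kappa\nu\|\Phi\|\ge1-\nu$.
\end{lemma}
\begin{proof}
Taking $M=0$ and $e=0$ shows that $\dec(0)=0$. For the first claim take $M=N$ and $e=0$. For the
second take $M=[N]_r$ and $e=\Phi(N-M)$. In both cases the decoder receives $0$.
\end{proof}

We now define the measurements.

\begin{construction}\label{con:diag}
Let $d\ge1$ and $n\ge64^d$. Put $D=n^{1/d}$ and $R=\sqrt d\,D$. Let $A$ consist of $n$ points of
$\Z^d$ of smallest norm, with ties broken arbitrarily. For $M\in\R^{A\times A}$ and $\gamma\in A+A$,
define the \textbf{$\gamma$-diagonal} $M^{(\gamma)}\in\R^A$ by
\[(M^{(\gamma)})_j=\begin{cases}M_{\gamma-j,j}&\text{if }\gamma-j\in A,\\0&\text{otherwise.}\end{cases}\]
Given matrices $V_\gamma$ with columns indexed by $A$, the \textbf{$d$-dimensional diagonal scheme}
is the map $\Phi(M)=(V_\gamma M^{(\gamma)})_{\gamma\in A+A}$. It is \textbf{uniform} if all the
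$V_\gamma$ are equal.
\end{construction}

For $d=1$ the set $A$ is an interval, and these are the measurements of~\cite{FS12}. The symbols
$A$, $D$ and $R$ keep this meaning from now on, and we always assume $n\ge 64^d$.

\begin{lemma}\label{lem:lattice}
The following hold.
\begin{enumerate}
\item $|B(\rho)|\ge(\rho/\sqrt d)^d$ for all $\rho\ge0$.\label{lat:count}
\item $B(R/7)\subseteq A\subseteq B(R)$.\label{lat:ball}
\item $(3/2)^dn\le|A+A|\le3^dn$.\label{lat:sum}
\item $\sum_{z\in\Z^d}\exp(-|z-a|^2/\sigma^2)\le(1+\sigma\sqrt\pi)^d$ for all $a\in\R^d$ and
$\sigma>0$.\label{lat:gauss}
\end{enumerate}
\end{lemma}
\begin{proof}
\underline{(\ref{lat:count}):} The ball contains a cube with $(2\lfloor\rho/\sqrt d\rfloor+1)^d$
lattice points.

\underline{(\ref{lat:ball}):} By (\ref{lat:count}), $|B(R)|\ge n$. For $\rho\ge\sqrt d$, the unit
cubes centered at the points of $B(\rho)$ lie in a ball of radius $3\rho/2$. The unit ball has
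volume at most $(2\pi e/d)^{d/2}$, so $|B(\rho)|\le(7\rho/\sqrt d)^d$. Thus $|B(R/7)|\le n$.

\underline{(\ref{lat:sum}):} Let $\rho$ be the largest norm of a point of $A$. By (\ref{lat:ball}),
$A$ contains $(9,\ldots,9)$, so $\rho\ge9\sqrt d$. The set $A$ contains all lattice points of norm
$<\rho$. By rounding $\gamma/2$ up and down, we see that $A+A$ contains all lattice points $\gamma$
of norm $<2\rho-\sqrt d$. Also $A+A\subseteq B(2\rho)$. Comparing unions of unit cubes with balls
gives
\[\frac32\le\frac{2\rho-3\sqrt d/2}{\rho+\sqrt d/2}\le\left(\frac{|A+A|}{n}\right)^{1/d}
\le\frac{2\rho+\sqrt d/2}{\rho-\sqrt d/2}\le3.\]

\underline{(\ref{lat:gauss}):} The sum factors over the coordinates, and the sum over $\Z$ of a
non-negative unimodal function is at most its maximum plus its integral.
\end{proof}

\subsection{Paper Outline}
Section~\ref{sec:uniform} proves the lower bound for uniform schemes. Section~\ref{sec:alg} gives
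the reduction: Section~\ref{sec:isolate} describes the algorithm, and Sections~\ref{sec:stable}
and~\ref{sec:robust} analyze it for stable and for robust oracles. Section~\ref{sec:tight} proves
the matching lower bound, and Section~\ref{sec:discuss} lists open questions.

\section{A Lower Bound for Every Sparse-Recovery Matrix}\label{sec:uniform}

In this section we find a nearly low-rank matrix in the kernel of any uniform scheme with few rows.
We first need to bound a polynomial outside a discrete cube by its values on the cube.

\begin{lemma}\label{lem:extrapolate}
Let $\ell$ be a positive multiple of $k$, and let $P\in\R[x_1,\ldots,x_d]$ have individual degrees
$<k$. Then for all $x\in\R^d$,
\[P(x)^2\le\left(2e\Bigl(1+\frac{|x|}{\ell\sqrt d}\Bigr)\right)^{2d(k-1)}
\Bigl(\frac k\ell\Bigr)^d\sum_{a\in\llb\ell\rrb^d}P(a)^2.\]
\end{lemma}
\begin{proof}
Let $b=\ell/k$. The cube $\llb\ell\rrb^d$ is the disjoint union of the $b^d$ grids $a_0+b\llb
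k\rrb^d$ with $a_0\in\llb b\rrb^d$. On one of these grids, $P^2$ is everywhere at most
$b^{-d}\sum_aP(a)^2$. We interpolate $P$ from that grid. In coordinate $i$, the absolute values of
the $k$ Lagrange polynomials at $x_i$ sum to at most
\[\sum_{u=0}^{k-1}\frac{(|x_i|+\ell)^{k-1}}{b^{k-1}\,u!\,(k-1-u)!}
=\Bigl(2\Bigl(1+\frac{|x_i|}\ell\Bigr)\Bigr)^{k-1}\frac{k^{k-1}}{(k-1)!}
\le\Bigl(2e\Bigl(1+\frac{|x_i|}\ell\Bigr)\Bigr)^{k-1}.\]
It remains to multiply over $i$. By the AM--GM and Cauchy--Schwarz inequalities,
$\prod_i(1+|x_i|/\ell)\le(1+|x|/(\ell\sqrt d))^d$.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $1\le r\le m\le n/C^d$. Let $\Phi$ be the uniform $d$-dimensional diagonal scheme of any
$m\times n$ matrix $V$. Then there is a matrix $N\ne0$ with $\Phi(N)=0$ and
\[\tau_r(N)\le\exp\Bigl(-\frac{d\,(nr/m)^{1/d}}{2000}\Bigr)\|N\|_F.\]
In particular, every decoder for $\Phi$ has amplification at least $\exp(d(nr/m)^{1/d}/2000)$ at
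rank $r$.
\end{theorem}
\begin{proof}
Put
\[\theta=(nr/m)^{1/d},\qquad t=\lfloor d\theta/250\rfloor,\qquad k=\lceil r^{1/d}\rceil,\qquad
\rho=R/21.\]
Both $\theta$ and $D$ are at least $Cr^{1/d}\ge Ck/2$. Hence $t\ge d\theta/500\ge100dk$, and there
is a multiple $\ell$ of $k$ with $D/84\le\ell\le D/42$. We have $\llb\ell\rrb^d\subseteq B(\rho/2)$.
By Lemma~\ref{lem:lattice}, $B(3\rho)\subseteq A$ and $|B(\rho)|\ge n/21^d$.

\underline{The polynomials:} Let $T_t$ be the Chebyshev polynomial of degree $t$, and let
\[Q(x)=T_t\Bigl(1+\frac{\rho^2-|x|^2}{4\rho^2}\Bigr),\]
which has degree $2t$. Recall that $|T_t|\le1$ on $[-1,1]$, and that
$T_t(y)\ge\frac12(y+\sqrt{y^2-1})^t$ for $y\ge1$. For $|x|\le\rho/2$ the argument of $T_t$ is at
least $19/16$. Therefore
\begin{equation}\label{eq:Q}
|Q(x)|\le1\quad\text{if }\rho\le|x|\le3\rho,\qquad\qquad
Q(x)\ge\tfrac12e^{t/2}\quad\text{if }|x|\le\rho/2.
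\end{equation}
As $k^d\ge r$, we can fix an $r$-dimensional space $\mathcal P$ of polynomials with individual
degrees $<k$. For $x\in B(3\rho)$ we have $|x|/(\ell\sqrt d)\le12$, and $|B(3\rho)|\le
n\le(84\ell)^d$. Since $26e<71$, Lemma~\ref{lem:extrapolate} gives, for each $P\in\mathcal P$,
\begin{equation}\label{eq:P}
\sum_{x\in B(3\rho)}P(x)^2\le(84k)^d\,71^{2d(k-1)}\sum_{a\in\llb\ell\rrb^d}P(a)^2
\le e^{10dk}\sum_{a\in\llb\ell\rrb^d}P(a)^2.
\end{equation}

\underline{Counting dimensions:} Let $v_j\in\R^m$ be the column of $V$ indexed by $j$. We seek
polynomials $P_j\in\mathcal P$ for $j\in B(\rho)$, not all zero, such that
\begin{equation}\label{eq:identity}
\sum_{j\in B(\rho)}Q(z-j)P_j(z-j)\,v_j=0
\end{equation}
identically in $z\in\R^d$. This is a homogeneous linear system in at least $nr/21^d$ unknowns. Each
of the $m$ coordinates of the left side has total degree at most $2t+dk\le3t$ in $z$. So the number
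of equations is at most
\[m\binom{3t+d}{d}\le m\Bigl(\frac{4et}d\Bigr)^d\le m\Bigl(\frac{11\theta}{250}\Bigr)^d
<m\Bigl(\frac\theta{21}\Bigr)^d=\frac{nr}{21^d},\]
and a non-zero solution exists.

\underline{The matrix $N$:} For $\gamma\in B(2\rho)$ and $j\in B(\rho)$, set
\[N_{\gamma-j,j}=Q(\gamma-j)P_j(\gamma-j),\]
and set all other entries to zero. These positions exist, since $\gamma-j\in B(3\rho)\subseteq A$.
If $\gamma\in B(2\rho)$, then $VN^{(\gamma)}=0$ by Equation~\eqref{eq:identity} at $z=\gamma$. All
other diagonals of $N$ are zero. Thus $\Phi(N)=0$.

\underline{$N$ is close to rank $\le r$:} Let $M$ agree with $N$ on the rows in $B(\rho)$ and be
zero on the other rows. If $i,j\in B(\rho)$, then $i+j\in B(2\rho)$, and so $M_{i,j}=Q(i)P_j(i)$.
All other entries of $M$ are zero. As the $P_j$ lie in $\mathcal P$, the rank of $M$ is at most $r$.

Let $S=\sum_j\sum_{a\in\llb\ell\rrb^d}P_j(a)^2$. Some $P_j$ is non-zero, so $S>0$ by
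Lemma~\ref{lem:extrapolate}. The non-zero entries of $N-M$ lie in rows $i$ with $\rho<|i|\le3\rho$.
Equations~\eqref{eq:Q} and~\eqref{eq:P} now give
\[\|N-M\|_F^2\le e^{10dk}S,\qquad\qquad\|N\|_F^2\ge\tfrac14e^tS.\]
Hence $\tau_r(N)/\|N\|_F\le2e^{5dk-t/2}\le e^{-t/4}\le e^{-d\theta/2000}$. The claim about decoders
follows from Lemma~\ref{lem:kernel}.
\end{proof}

We now apply this to the explicit low-rank-recovery sets of~\cite{FS12}.

\begin{corollary}\label{cor:fs}
Let $1\le r\le n/(2C)$. Consider any of the sets $\mathcal B_{2r,n,n}$, $\mathcal B'_{2r,n,n}$,
$\mathcal D_{2r,n,n}$ and $\mathcal D'_{2r,n,n}$ of~\cite[Section 5]{FS12}, with any real choice of
their parameters. Then every decoder has amplification at least $e^{n/4000}$ at rank $r$.
\end{corollary}
\begin{proof}
The set $\mathcal D_{2r,n,n}$ is the uniform scheme with $d=1$ and $V=(g^{aj})_{a\in\llb
2r\rrb,j\in\llb n\rrb}$. The other three sets lie in its span~\cite[Section 5.3]{FS12}. So all four
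annihilate the matrix $N$ that Theorem~\ref{thm:uniform} gives for $m=2r$.
\end{proof}

\begin{remark}
Using a few different matrices does not help much. If the $V_\gamma$ are drawn from a list of $p$
matrices with $m$ rows each, then we can stack them, and the theorem applies with $pm$ in place of
$m$. Also, for $d=1$ one could feed each anti-diagonal to $V$ starting from its leftmost entry,
instead of aligning entries by column. The two conventions agree on the leading $\lfloor
n/2\rfloor\times\lfloor n/2\rfloor$ block, and the theorem applies to that block.
\end{remark}

\section{Reducing Noisy Low-Rank Recovery to Noisy Sparse Recovery}\label{sec:alg}

We now decode diagonal schemes. Throughout this section $(V_\gamma,\Delta_\gamma)$ are oracles, and
the input is $y_\gamma=V_\gamma M^{(\gamma)}+e_\gamma$ for $\gamma\in A+A$. We write
\[L=[M]_r,\qquad T=M-L,\qquad\eta=\|T\|_F+\|e\|_2.\]

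\subsection{Isolating a Diagonal}\label{sec:isolate}

Fix $\lambda>0$. For a matrix $E$ and $\gamma\in A+A$, define
\[\|E\|_\lambda^2=\sum_{\gamma\in A+A}e^{2\lambda|\gamma|^2}\|E^{(\gamma)}\|_2^2,\qquad\qquad
(S_\gamma E)_{i,j}=e^{\lambda(2\la\gamma,i+j\ra-|\gamma|^2)}E_{i,j}.\]
Let $S^\circ_\gamma E$ be the matrix $S_\gamma E$ with its $\gamma$-diagonal set to zero. Finally,
put
\[Z=\sum_{\delta\in\Z^d}e^{-2\lambda|\delta|^2},\qquad\qquad W=e^{4\lambda R^2}.\]

\begin{lemma}\label{lem:scale}
For every matrix $E$, the following hold.
\begin{enumerate}
\item $S_\gamma E$ has the same rank as $E$, and
$(S_\gamma E)^{(\gamma)}=e^{\lambda|\gamma|^2}E^{(\gamma)}$.\label{sc:rank}
\item $\sum_\gamma\|S_\gamma E\|_F^2\le Z\|E\|_\lambda^2$ and
$\sum_\gamma\|S^\circ_\gamma E\|_F^2\le(Z-1)\|E\|_\lambda^2$.\label{sc:sum}
\item $1\le e^{\lambda|\gamma|^2}\le W$ for $\gamma\in A+A$, and so
$\|E\|_F\le\|E\|_\lambda\le W\|E\|_F$.\label{sc:norm}
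\end{enumerate}
\end{lemma}
\begin{proof}
\underline{(\ref{sc:rank}):} The multiplier of $E_{i,j}$ is a positive function of $i$ times a
positive function of $j$. It equals $e^{\lambda|\gamma|^2}$ when $i+j=\gamma$.

\underline{(\ref{sc:sum}):} Since
$2\la\gamma,\gamma'\ra-|\gamma|^2=|\gamma'|^2-|\gamma'-\gamma|^2$, we have
\[\|S_\gamma E\|_F^2=\sum_{\gamma'}e^{-2\lambda|\gamma'-\gamma|^2}\cdot
e^{2\lambda|\gamma'|^2}\|E^{(\gamma')}\|_2^2.\]
Now sum over $\gamma$. For $S_\gamma^\circ$, omit the terms with $\gamma'=\gamma$.

\underline{(\ref{sc:norm}):} Every $\gamma\in A+A$ has $|\gamma|\le2R$.
\end{proof}

Algorithm~\ref{alg:main} uses a \emph{predictor} $\pred(G,\gamma)$. It receives an approximation $G$
to a matrix of rank $\le r$ and guesses the $\gamma$-diagonal of that matrix. We will give two
predictors. The oracle is applied to the difference between the true diagonal and the guess. By
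linearity this needs no new measurements, so the measurements stay non-adaptive.

\begin{algorithm}[h]
\caption{Recovery from noisy diagonal measurements}\label{alg:main}
\begin{algorithmic}[1]
\State $X_0\gets0$
\For{$t=0,1,2,\ldots$}
  \ForAll{$\gamma\in A+A$}
    \State $p_\gamma\gets e^{-\lambda|\gamma|^2}\pred(S_\gamma X_t,\gamma)$
    \State $x_\gamma\gets p_\gamma+\Delta_\gamma(y_\gamma-V_\gamma p_\gamma)$
  \EndFor
  \State $(X_{t+1})_{i,j}\gets(x_{i+j})_j$ for all $i,j\in A$
\EndFor
\end{algorithmic}
\end{algorithm}

The oracle receives $V_\gamma(M^{(\gamma)}-p_\gamma)+e_\gamma$, so $x_\gamma-M^{(\gamma)}$ is
exactly its error on the vector $M^{(\gamma)}-p_\gamma$. Forming $X_{t+1}$ discards only coordinates
on which $L^{(\gamma)}$ is zero. Hence
\begin{equation}\label{eq:step}
\|(X_{t+1}-L)^{(\gamma)}\|_2\le\|x_\gamma-M^{(\gamma)}\|_2+\|T^{(\gamma)}\|_2.
\end{equation}
Both analyses end with the following lemma.

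\begin{lemma}\label{lem:contract}
Let $\beta\ge1$. Suppose that $\|X_{t+1}-L\|_\lambda\le\frac12\|X_t-L\|_\lambda+\beta W\eta$ for all
inputs and all $t$. Then Algorithm~\ref{alg:main} attains amplification $3\beta W$ at rank $r$.
\end{lemma}
\begin{proof}
By induction, $\|X_t-L\|_\lambda\le2^{-t}\|L\|_\lambda+2\beta W\eta$. By
Lemma~\ref{lem:scale}(\ref{sc:norm}) and $\|L\|_F\le\|M\|_F$, we get
$\|X_t-M\|_F\le2^{-t}W\|M\|_F+2\beta W\eta+\eta$.
\end{proof}

\subsection{Stable Oracles}\label{sec:stable}

For stable oracles it is enough to predict by truncating a singular value decomposition.

\begin{theorem}\label{thm:stable}
Let $r\ge1$ and $64^dr\le s\le n$, and suppose that every oracle is $s$-stable. Let
$\pred(G,\gamma)=([G]_r)^{(\gamma)}$ and $\lambda=10^4(r/s)^{2/d}$. Then Algorithm~\ref{alg:main}
attains amplification $\exp(O(d(nr/s)^{2/d}))$ at rank $r$. Each round uses one oracle call and one
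singular value decomposition for each of the at most $3^dn$ diagonals.
\end{theorem}
\begin{proof}
\underline{The prediction is close in $\ell_1$:} The positions of a diagonal lie in distinct rows
and distinct columns. So for any matrix $Y$, the number $\|Y^{(\gamma)}\|_1$ is the inner product of
$Y$ with a signed partial permutation matrix. It is therefore at most the sum of the singular values
of $Y$.

Let $G=S_\gamma X_t$ and $Y=S_\gamma L-[G]_r$. As $S_\gamma L$ has rank $\le r$, the matrix $Y$ has
rank $\le2r$, and $\|Y\|_F\le2\|G-S_\gamma L\|_F$. Thus
\begin{equation}\label{eq:l1}
e^{\lambda|\gamma|^2}\|L^{(\gamma)}-p_\gamma\|_1=\|Y^{(\gamma)}\|_1
\le\sqrt{8r}\,\|S_\gamma(X_t-L)\|_F.
\end{equation}

\underline{One round:} Let $\beta=1+\sqrt{n/s}$. Stability, Equation~\eqref{eq:step} and the bound
$\|T^{(\gamma)}\|_1\le\sqrt n\|T^{(\gamma)}\|_2$ give
\[\|(X_{t+1}-L)^{(\gamma)}\|_2\le\frac{\|L^{(\gamma)}-p_\gamma\|_1}{\sqrt s}
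+\beta\|T^{(\gamma)}\|_2+\|e_\gamma\|_2.\]
Multiply by $e^{\lambda|\gamma|^2}$ and take the $\ell_2$-norm over $\gamma$. By
Equation~\eqref{eq:l1} and Lemma~\ref{lem:scale},
\[\|X_{t+1}-L\|_\lambda\le\sqrt{8rZ/s}\,\|X_t-L\|_\lambda+\beta W\eta.\]

\underline{The parameters:} Let $w=(s/r)^{1/d}\ge64$, so that $\lambda=(100/w)^2$. By
Lemma~\ref{lem:lattice}(\ref{lat:gauss}),
\[Z\le\Bigl(1+\frac w{100}\sqrt{\pi/2}\Bigr)^d\le(w/32)^d\le\frac s{32r}.\]
So Lemma~\ref{lem:contract} applies. Let $\theta=D/w=(nr/s)^{1/d}\ge1$. Then
$W=\exp(4\cdot10^4d\theta^2)$ and $\beta\le1+\theta^{d/2}$, so $3\beta W=\exp(O(d\theta^2))$.
\end{proof}

We now combine this with the lower bound of Section~\ref{sec:uniform}.

\begin{corollary}\label{cor:poly}
Let $\epsilon>0$ be sufficiently small, let $n$ be sufficiently large in terms of $\epsilon$, and
let $1\le r\le n^{1-\epsilon}$.
\begin{enumerate}
\item There is a dimension $d$ with $|A+A|\le n^{1+\epsilon}$ in which Algorithm~\ref{alg:main},
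with any $rn^\epsilon$-stable oracles, attains amplification $n^{2^{O(1/\epsilon)}}$ at rank
$r$.\label{poly:up}
\item In every dimension $d\le\log_{64}n$ with $|A+A|\le n^{1+\epsilon}$, every decoder for a
uniform scheme whose matrix has at most $\sqrt n$ rows has amplification
$n^{2^{\Omega(1/\epsilon)}}$ at rank $r$.\label{poly:low}
\end{enumerate}
\end{corollary}
\begin{proof}
\underline{(\ref{poly:up}):} Take $d=\lfloor\epsilon\log_{64}n\rfloor$. Then $3^d\le64^d\le
n^\epsilon$ and $n^{1/d}\le64^{2/\epsilon}$. Apply Theorem~\ref{thm:stable}.

\underline{(\ref{poly:low}):} Let $b=n^{1/(2d)}$. By Lemma~\ref{lem:lattice}(\ref{lat:sum}),
$b\ge(3/2)^{1/(2\epsilon)}$. For small $\epsilon$ this exceeds $C$, and then $\sqrt n\le n/C^d$.
Apply Theorem~\ref{thm:uniform} at rank 1, and use $\tau_r(N)\le\tau_1(N)$. This gives
\[\ln\kappa\ge\frac{db}{2000}=\frac{b}{4000\ln b}\,\ln n\ge2^{\Omega(1/\epsilon)}\ln n.\qedhere\]
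\end{proof}

For $r\le n^{1/3}$, say, there are $rn^\epsilon$-stable oracles with fewer than $\sqrt n$ rows, so
both parts apply to the same schemes.

\subsection{Arbitrary Oracles}\label{sec:robust}

A robust oracle may amplify errors by a large factor $K$, so the prediction must now be much more
accurate, except on $O(r)$ entries. We obtain this by ignoring the current estimate of the diagonal
and predicting it from the other entries alone.

\begin{lemma}\label{lem:predict}
There is a deterministic procedure which, given the entries of an $n\times n$ matrix $G$ off the
main diagonal, outputs $p\in\R^n$ with the following property. Let $U$ be any matrix of rank $\le
r$, let $u$ be its main diagonal, and let $\xi$ be the Frobenius norm of $G-U$ off the main
diagonal. Then $\tau_{3r}(u-p)\le5n^2\xi$.
\end{lemma}
\begin{proof}
Set the main diagonal of $G$ to zero, so that $G=U-\diag(u)+E$ with $\|E\|_F=\xi$.

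\underline{The procedure:} We maintain disjoint index sets $I,J$ of equal size at most $r$, with
$\det G_{I,J}\ne0$. Initially they are empty and the determinant is 1. Let $H$ be the complement of
$I\cup J$. An \emph{exchange} replaces at most one element of $I$ and at most one element of $J$ by
distinct elements of $H$. Repeat the following steps until neither applies.
\begin{enumerate}
\item If some exchange more than doubles $|\det G_{I,J}|$, perform it.
\item Otherwise, if $|I|<r$ and there are distinct $i,j\in H$ with
$\det G_{I\cup\{i\},J\cup\{j\}}\ne0$, add $i$ to $I$ and $j$ to $J$.
\end{enumerate}
This terminates, as each step increases $|I|$ or keeps $|I|$ and increases $|\det G_{I,J}|$. At the
end, let
\[P=G_{H,J}G_{I,J}^{-1},\qquad\qquad F=G_{H,H}-PG_{I,H}.\]
Output $p_i=-F_{i,i}$ for $i\in H$, and $p_i=0$ for $i\in I\cup J$.

\underline{$P$ is bounded:} By Cramer's rule, each entry of $P$ is, up to sign, the factor by which
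some exchange changes the determinant. So the entries have absolute value at most 2, and
$\|P\|\le2n$.

\underline{$F$ is small off its main diagonal:} Let $i,j\in H$ be distinct, and let
$G'=G_{I\cup\{i\},J\cup\{j\}}$. By the Schur complement formula, $|F_{i,j}|=|\det G'|/|\det
G_{I,J}|$. Suppose that this is non-zero. Then $|I|=r$, since the second step does not apply. Every
$r\times r$ submatrix of $G'$ is obtained from $G_{I,J}$ by an exchange. So the entries of
$(G')^{-1}$ have absolute value at most $2/|F_{i,j}|$, and $\|(G')^{-1}\|\le2n/|F_{i,j}|$. On the
other hand, $G'$ avoids the main diagonal of $G$, so it is within distance $\xi$ of a singular
submatrix of $U$. Thus $\xi\|(G')^{-1}\|\ge1$, and $|F_{i,j}|\le2n\xi$. Therefore the off-diagonal
part $F^\circ$ of $F$ satisfies $\|F^\circ\|_F\le2n^2\xi$.

\underline{The error:} The block $G_{I,H}$ avoids the main diagonal. Substituting
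$G=U-\diag(u)+E$ into the definition of $F$ gives
\[\diag(u_H-p_H)=(U_{H,H}-PU_{I,H})+(E_{H,H}-PE_{I,H})-F^\circ.\]
The rows of the first term are linear combinations of rows of $U$ restricted to $H$, so it has rank
$\le r$. The other two terms have total Frobenius norm at most $(1+2n+2n^2)\xi\le5n^2\xi$. Hence
$\tau_r(u_H-p_H)\le5n^2\xi$. The lemma follows, as $|I\cup J|\le2r$.
\end{proof}

If $G$ is rational, the number of doublings is polynomial in its bit length, so this procedure runs
in polynomial time.

We use it to define $\pred(G,\gamma)$. The positions of the $\gamma$-diagonal form a matching
between rows and columns. Extend it to a perfect matching, and permute the rows so that this becomes
the main diagonal. Apply Lemma~\ref{lem:predict}, and set to zero the coordinates of $p$ that do not
belong to the $\gamma$-diagonal. Extending the matching does not increase $\xi$, and discarding
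coordinates does not increase $\tau_{3r}$.

\begin{theorem}\label{thm:robust}
Let $r\ge1$ and $n\ge64^d$, and suppose that every oracle is $(3r,K)$-robust. With this predictor
and $\lambda=\frac12\ln(600dn^4K^2)$, Algorithm~\ref{alg:main} attains amplification
$(Kn)^{O(dn^{2/d})}$ at rank $r$. Each round uses one oracle call and one run of the predictor for
each of the at most $3^dn$ diagonals.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:predict}, with $G=S_\gamma X_t$ and $U=S_\gamma L$, gives
\[e^{\lambda|\gamma|^2}\tau_{3r}(L^{(\gamma)}-p_\gamma)\le5n^2\|S^\circ_\gamma(X_t-L)\|_F.\]
Robustness and Equation~\eqref{eq:step} give
\[\|(X_{t+1}-L)^{(\gamma)}\|_2\le K\tau_{3r}(L^{(\gamma)}-p_\gamma)
+(K+1)\|T^{(\gamma)}\|_2+K\|e_\gamma\|_2.\]
Multiply by $e^{\lambda|\gamma|^2}$ and take the $\ell_2$-norm over $\gamma$. By
Lemma~\ref{lem:scale},
\[\|X_{t+1}-L\|_\lambda\le5n^2K\sqrt{Z-1}\,\|X_t-L\|_\lambda+(K+1)W\eta.\]
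Let $a=e^{-2\lambda}=1/(600dn^4K^2)$. Then
$Z=(\sum_{k\in\Z}a^{k^2})^d\le(1+3a)^d\le1+6da$, so $5n^2K\sqrt{Z-1}\le1/2$. Now
Lemma~\ref{lem:contract} applies with $\beta=K+1$ and $W=(600dn^4K^2)^{2dD^2}$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:tight}

In this section we show that Theorem~\ref{thm:stable} is optimal up to the constant in the exponent.
The oracles we construct lose at most one dimension on each diagonal.

\begin{construction}\label{con:gauss}
Let $1\le r\le s\le n/C^d$. Put $\sigma=300(s/r)^{1/d}$ and $\rho=R/14$. Choose a set $\mathcal C$
of $r$ points of $\sigma\Z^d$ of norm at most $\rho_0=\sigma\sqrt d\,r^{1/d}$, which is possible by
Lemma~\ref{lem:lattice}(\ref{lat:count}). Define
\[h(z)=\sum_{c\in\mathcal C}e^{-|z-c|^2/\sigma^2},\qquad\qquad
M_{i,j}=e^{-|i+j|^2/\sigma^2}\,h(j-i).\]
For $\gamma\in B(\rho)$, let $V_\gamma$ be the orthogonal projection of $\R^A$ whose kernel is
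spanned by $M^{(\gamma)}$. For all other $\gamma$, let $V_\gamma$ be the identity. Let $N$ agree
with $M$ on the diagonals $\gamma\in B(\rho)$ and be zero elsewhere.
\end{construction}

\begin{theorem}\label{thm:tight}
Let $1\le r\le s\le n/C^d$. The diagonal scheme $\Phi$ of Construction~\ref{con:gauss} has the
following properties.
\begin{enumerate}
\item Each $V_\gamma$ has norm 1 and is the matrix of an $s$-stable oracle.\label{t:stable}
\item If $s\ge24r$, then each $V_\gamma$ is also the matrix of a $(3r,4)$-robust
oracle.\label{t:robust}
\item $\Phi(N)=0$, $N\ne0$, and $\tau_r(N)\le\exp(-d(nr/s)^{2/d}/10^8)\,\|N\|_F$.\label{t:close}
\end{enumerate}
In particular, every decoder for $\Phi$ has amplification $\exp(\Omega(d(nr/s)^{2/d}))$ at rank $r$.
\end{theorem}
\begin{proof}
We have $\sigma\sqrt d\le\rho_0=300\sqrt d\,s^{1/d}\le300R/C\le\rho/2$, and $B(2\rho)\subseteq A$.

\underline{$M$ has rank $\le r$:} For each $c$,
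\[|i+j|^2+|j-i-c|^2=\bigl(2|i|^2+2\la c,i\ra\bigr)+\bigl(2|j|^2-2\la c,j\ra+|c|^2\bigr).\]
So each $c\in\mathcal C$ contributes a rank-1 matrix to $M$.

\underline{Norms of the diagonals:} Write $M^{(\gamma)}=e^{-|\gamma|^2/\sigma^2}h_\gamma$, so that
$(h_\gamma)_j=h(2j-\gamma)$ whenever $j,\gamma-j\in A$. Apply
Lemma~\ref{lem:lattice}(\ref{lat:gauss}), first to the sum over $c\in\sigma\Z^d$ and then to the sum
over $z\in\Z^d$. This gives, for every $\gamma$,
\begin{equation}\label{eq:hup}
\|h_\gamma\|_\infty\le3^d,\qquad\|h_\gamma\|_1\le r(3\sigma)^d,\qquad\text{and so}\qquad
\|h_\gamma\|_2^2\le r(9\sigma)^d.
\end{equation}
Now let $\gamma\in B(\rho)$. For each $c\in\mathcal C$ there are at least
$\lfloor\sigma/2\rfloor^d\ge(\sigma/4)^d$ points $j\in\Z^d$ with $2j-\gamma\in c+[0,\sigma)^d$.
Different $c$ give disjoint sets of points. Each such $j$ has $|j|\le(\rho+\rho_0+\sigma\sqrt
d)/2\le\rho$, so $j$ and $\gamma-j$ lie in $A$. It also has $h(2j-\gamma)\ge e^{-d}$. As $4e^2<30$,
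\begin{equation}\label{eq:hlow}
\|h_\gamma\|_2^2\ge r(\sigma/30)^d\qquad\text{for }\gamma\in B(\rho).
\end{equation}

\underline{(\ref{t:stable}):} Both (\ref{t:stable}) and (\ref{t:robust}) are clear when $V_\gamma$
is the identity, so let $\gamma\in B(\rho)$ and $a=h_\gamma/\|h_\gamma\|_2$. By
Equations~\eqref{eq:hup} and~\eqref{eq:hlow}, $\|a\|_\infty^{-2}\ge r(\sigma/270)^d\ge s$. Let
$\Delta_\gamma$ be the identity map. Then
\[\|V_\gamma x+e-x\|_2\le|\la a,x\ra|+\|e\|_2\le\|x\|_1/\sqrt s+\|e\|_2.\]

\underline{(\ref{t:robust}):} If $v$ is $6r$-sparse, then $|\la
a,v\ra|\le\sqrt{6r/s}\,\|v\|_2\le\|v\|_2/2$, and so $\|V_\gamma v\|_2\ge\frac{\sqrt3}2\|v\|_2$.
Given $y=V_\gamma x+e$, output a $3r$-sparse vector $z$ minimizing $\|V_\gamma z-y\|_2$. Let $x'$ be
a best $3r$-sparse approximation of $x$. Then
\[\|V_\gamma(z-x')\|_2\le2\|V_\gamma x'-y\|_2\le2(\tau_{3r}(x)+\|e\|_2).\]
Hence $\|z-x\|_2\le(1+4/\sqrt3)(\tau_{3r}(x)+\|e\|_2)$, and $1+4/\sqrt3<4$.

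\underline{(\ref{t:close}):} By construction, $\Phi(N)=0$. By Equation~\eqref{eq:hup} and
Lemma~\ref{lem:lattice}(\ref{lat:gauss}),
\[\|M-N\|_F^2\le r(9\sigma)^d\sum_{|\gamma|>\rho}e^{-2|\gamma|^2/\sigma^2}
\le r(9\sigma)^d(3\sigma)^de^{-\rho^2/\sigma^2}.\]
There are at least $\sigma^d$ lattice points $\gamma$ in $[0,\sigma)^d$. They lie in $B(\rho)$ and
satisfy $|\gamma|^2\le d\sigma^2$. So Equation~\eqref{eq:hlow} gives
\[\|N\|_F^2\ge\sigma^de^{-2d}\,r(\sigma/30)^d.\]
Let $\theta=(nr/s)^{1/d}\ge C$, so that $\rho^2/\sigma^2=d\theta^2/4200^2\ge18d$. As $M$ has rank
$\le r$ and $810e^2<e^9$,
\[\frac{\tau_r(N)^2}{\|N\|_F^2}\le e^{9d-\rho^2/\sigma^2}
\le\exp\Bigl(-\frac{d\theta^2}{2\cdot4200^2}\Bigr).\]
Taking square roots proves (\ref{t:close}). The claim about decoders follows from
Lemma~\ref{lem:kernel}.
\end{proof}

\begin{remark}
Taking $s=24r$ shows that, for $r\le n/(24C^d)$, robust oracles with $K=4$ can force amplification
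$\exp(\Omega(dn^{2/d}))$. So in this range, and for $K\ge4$, the exponent in
Theorem~\ref{thm:robust} is optimal up to a factor $O(\log(Kn))$.
\end{remark}

\section{Discussion}\label{sec:discuss}

We end with three questions that our results leave open.

\paragraph{Uniform Schemes}
Suppose that one $s$-stable oracle with $m$ rows is used on every anti-diagonal, where $r\le m\le
n/C$ and $64r\le s\le n$. The logarithm of the best amplification is then at least $\Omega(nr/m)$
and at most $O((nr/s)^2)$. The example in Section~\ref{sec:tight} is not uniform, so it does not
decide between these. Is Theorem~\ref{thm:uniform} tight for a Gaussian matrix?

\paragraph{Other Labelings}
Any $n$-element subset of an abelian group defines a diagonal scheme, and the number of diagonals is
the size of its sumset. Our lower bounds are for lattice balls. Is there a set whose sumset has size
$n^{1+o(1)}$ and which gives polynomial amplification for all $rn^{o(1)}$-stable oracles? We expect
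that there is not, but a proof would seem to need structural results on sets with small sumsets.

\paragraph{Rank-1 Measurements}
With a Vandermonde oracle, the diagonal measurements of Forbes and Shpilka span a space that has a
basis of rank-1 matrices. Is there a choice of oracle for which the polynomially stable schemes of
Corollary~\ref{cor:poly} use few measurements and have a well-conditioned basis of rank-1 matrices?

\end{document}
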